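# Subgradient Projections onto Equivalent Uniform Dose Constraints: A Sharp Threshold between Convergence and PSPACE-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Censor, Elfving, Kopf and Bortfeld gave a projection algorithm for the multiple-sets split feasibility problem that also handles inconsistent constraints. They left unvalidated a variant, meant for radiation therapy planning, that uses subgradient projections. We determine how far this variant can be validated for linear dose bounds and equivalent uniform dose (EUD) constraints with exponent $a$. Suppose that the admissible intensities form a compact convex set on which each EUD structure has positive doses, a maximum-to-minimum dose ratio below $\rho$, and a relative violation below $\delta<1$. The method converges on all such problems, for all sufficiently small constant stepsizes, if and only if
$$|a-1|\,\delta\,\sinh^2\!\big(\tfrac{a-2}{2}\log\rho\big)\le 1 .$$
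If the inequality fails and $a$ is rational, deciding whether the method converges from a given point is PSPACE-hard. This needs only one fixed EUD constraint, with nonnegative dose coefficients and all other projections exact. For every EUD exponent other than 1 and 2 we also give an example with two beamlets in which no nonsummable stepsizes produce convergence, unless an iterate lands exactly on the unique fixed point.

## 1 Introduction

This introduction recalls the split feasibility model of intensity-modulated radiation therapy (IMRT), reviews what is known about subgradient projections, and describes our results. These are worst-case results. The problems in our hardness proof are extremely badly scaled, and we make no claim about how often clinical data cause difficulties. Their purpose is to mark the limits of any convergence theory for the model.

### 1.1 The split feasibility model of IMRT

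The multiple-sets split feasibility problem of [9] asks for $x\in\Omega\cap\bigcap_iC_i$ with $Ax\in\bigcap_jQ_j$, where all sets are closed and convex. Given positive weights $\alpha_i,\beta_j$, the algorithm of [9] is
$$x^{k+1}=P_\Omega\Big(x^k+s\sum_i\alpha_i(P_{C_i}x^k-x^k)+s\sum_j\beta_jA^T(P_{Q_j}Ax^k-Ax^k)\Big),\tag{1}$$
where $P$ denotes orthogonal projection and
$$0<s<2/L,\qquad L=\sum_i\alpha_i+\|A\|^2\sum_j\beta_j .\tag{2}$$
The proof of [9, Theorem 3] shows that (1) converges to a minimizer over $\Omega$ of the weighted sum of squared distances, whenever a minimizer exists. Consistency is not required. This matters in IMRT, where the demands of tumors and of healthy organs often conflict.

In [9, Section 3], $x$ lists the beamlet intensities, $A\ge0$ maps intensities to doses, and the $C_i$ are hyperslabs expressing dose bounds in single voxels. The $Q_j$ are EUD constraints. The EUD of a structure with $J$ voxels and dose vector $h>0$ is
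$$E(h)=\Big(\frac1J\sum_{i=1}^Jh_i^a\Big)^{1/a}.$$
For a tumor, $a<0$ and the constraint is $E(h)\ge\bar E$. For an organ at risk, $a\ge1$ and the constraint is $E(h)\le\bar E$. In both cases $\bar E>0$ is prescribed.

### 1.2 Subgradient projections

Orthogonal projection onto an EUD set generally requires an inner iteration. A subgradient projection, which projects onto the linearized constraint, has a closed form. Its use in (1) was proposed in [8], and [9, Remark 4] records that it lacked a mathematical justification.

For consistent problems, justifications were given by Yang [15] for two sets and by Censor, Motova and Segal [10] for multiple sets. Much less is known for inconsistent problems; see the review [11]. Butnariu, Censor, Gurfil and Hadar [6] reported occasional instabilities of simultaneous subgradient projections and obtained guarantees for a different relaxation strategy. Bauschke, Wang, Wang and Xu [3] studied nonexpansiveness and monotonicity of a single subgradient projector, and our Lemma 4 is a calculation of that kind. We know of no earlier work that settles the inconsistent case for EUD constraints.

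### 1.3 The present contribution

A counterexample within the IMRT model cannot be made by designing a convenient convex function. The function is a prescribed power mean, and the dose coefficients must be nonnegative.

We attach an explicit number $\kappa(h)$ to each positive dose vector. If $\kappa<1$ throughout a compact $\Omega$, the method converges for small constant steps. If $\kappa(h)>1$ at even one dose vector, then that one constraint, together with linear dose bounds, can make the method carry out any space-bounded computation while the doses in the structure stay near $h$. Maximizing $\kappa$ gives the threshold in the abstract.

Several ideas in the construction have precedents. Fiedler and Poláčik [14] obtained complicated dynamics from a gradient-like equation by adding one nonlocal term. Šíma and Orponen [16] used rapidly decreasing weights to direct the flow of information in symmetric networks. Branicky [5] simulated discrete maps by clocked differential equations. PSPACE-hardness of predicting an algorithm is known for simplex methods [1, 13] and for online gradient descent [12].

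## 2 A Subgradient Projection Algorithm for EUD Constraints

### 2.1 The algorithm

A *problem* consists of the following data:

- a nonempty closed convex set $\Omega\subseteq R^N_+$;
- hyperslabs $C_i=\{x\mid l_i\le\langle d_i,x\rangle\le u_i\}$, with $0\ne d_i\ge0$, $0\le l_i\le u_i\le\infty$, $l_i<\infty$, and weights $\alpha_i>0$;
- EUD constraints on dose vectors $A_jx$, with $A_j\ge0$ and weights $\beta_j>0$.

The matrix $A$ stacks the $A_j$, and $L$ is given by (2). The subgradient projection for an EUD constraint is $h\mapsto h-R(h)$. Here $R(h)=0$ if $h$ satisfies the constraint, and otherwise
$$R(h)=\frac{E(h)-\bar E}{\|\nabla E(h)\|^2}\,\nabla E(h).\tag{3}$$
We need $R$ only at positive vectors and at $0$. At $0$ we put $E(0)=0$ and use the sub- or supergradient $\nabla E(1,\dots,1)$. Define
$$V(x)=\sum_i\alpha_i(P_{C_i}x-x)-\sum_j\beta_jA_j^TR_j(A_jx).$$

**Algorithm 1**

**Initialization:** *Choose $x^0\in\Omega$ and stepsizes $s_k>0$ with $\sum_ks_k=\infty$.*

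**Iterative step:** *Set $x^{k+1}=P_\Omega\big(x^k+s_kV(x^k)\big)$.*

The *relative violation* $\operatorname{viol}(h)$ is $|E(h)-\bar E|/E(h)$ if $h$ violates the constraint, and $0$ otherwise.

**Definition 2** *A problem is $(a,\delta,\rho)$-confined if $\Omega$ is compact, all its EUD constraints have exponent $a$, and for all $j$ and all $x\in\Omega$ the vector $h=A_jx$ satisfies*
$$h>0,\qquad \max_ih_i<\rho\min_ih_i,\qquad \operatorname{viol}(h)<\delta.\tag{4}$$

**Theorem 3** *Let $a<0$ or $a\ge1$, let $0<\delta<1$ and $\rho>1$, and put*
$$\Theta=|a-1|\,\delta\,\sinh^2\!\big(\tfrac{a-2}2\log\rho\big).$$

*(i) If $\Theta\le1$, then on each $(a,\delta,\rho)$-confined problem Algorithm 1 converges from every $x^0\in\Omega$ for all sufficiently small constant stepsizes.*

*(ii) If $\Theta>1$, there are an $(a,\delta,\rho)$-confined problem, with one EUD constraint and a box $\Omega$, and a starting point from which Algorithm 1 fails to converge for every choice of stepsizes in $(0,2/L)$.*

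*(iii) If $\Theta>1$ and $a$ is rational, there is a fixed EUD constraint for which the following task is PSPACE-hard. The input is a rational $(a,\delta,\rho)$-confined problem, with this single EUD constraint and a box $\Omega$, together with a rational $x^0\in\Omega$ and a rational constant stepsize $s<2/L$. The task is to decide whether Algorithm 1 converges.*

For example, let $\delta=0.05$. The critical dose ratio is $\rho\approx1.20$ for a tumor with $a=-10$, and $\rho\approx1.54$ for an organ with $a=8$.

Part (i) is proved in the next subsection, and parts (ii) and (iii) in Section 3.

### 2.2 Convergence analysis

For $h>0$ define the continuous function
$$\kappa(h)=|a-1|\operatorname{viol}(h)\left(\frac{\sum_ih_i^{a}\,\sum_ih_i^{3a-4}}{\big(\sum_ih_i^{2a-2}\big)^2}-1\right).\tag{5}$$
At a violating vector $h$ we write $E=E(h)$, $\kappa=\kappa(h)$, and
$$v=\nabla E(h)>0,\qquad \nu=\frac v{\|v\|},\qquad B=\frac{E-\bar E}{\|v\|^2}\nabla^2E(h),\qquad M=R'(h).$$
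At all other positive vectors we put $B=0$.

**Lemma 4** *At a violating vector $h>0$, the matrix $B$ is positive semidefinite, $Bh=0$, $\langle\nu,B\nu\rangle=\kappa$, and*
$$M=(I-2\nu\nu^T)(B-\nu\nu^T).\tag{6}$$
*If $y=y'+t\nu$ with $y'\perp\nu$, then*
$$\langle y,My\rangle=\langle y',By'\rangle+(1-\kappa)t^2.\tag{7}$$
*Moreover,*
$$\begin{aligned}\langle v,Mv\rangle&=(1-\kappa)\|v\|^2, &\langle v,Mh\rangle&=E,\\ \langle h,Mv\rangle&=(1-2\kappa)E, &\langle h,Mh\rangle&=E^2/\|v\|^2.\end{aligned}\tag{8}$$

**Proof.** Take means and variances with respect to the probabilities $\pi_i=h_i^a/\sum_kh_k^a$. Differentiation gives
$$v_i=E\pi_i/h_i,\qquad \langle y,\nabla^2E(h)y\rangle=(a-1)E\operatorname{Var}(y_i/h_i).\tag{9}$$
At a violating vector $(a-1)(E-\bar E)\ge0$. Hence $B$ is positive semidefinite, and $Bh=0$.

The numbers $v_i/h_i$ have mean $\|v\|^2/E$ and are proportional to $X_i=h_i^{a-2}$. Therefore
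$$\langle\nu,B\nu\rangle=|a-1|\operatorname{viol}(h)\,\frac{\operatorname{Var}X}{(\operatorname{mean}X)^2},\tag{10}$$
which is (5).

Differentiating (3) gives $M=\nu\nu^T+B-2\nu\nu^TB$, which is (6). Thus $\langle y,My\rangle=\langle y'-t\nu,By-t\nu\rangle$, and (7) follows. The identities (8) follow from (6), $Bh=0$ and $\langle v,h\rangle=E$. ■

**Lemma 5** *If $h$ satisfies (4), then $\kappa(h)=0$ or $\kappa(h)<\Theta$. Conversely, if $0\le\kappa_0<\Theta$, there are $J$, $\bar E$ and a vector $h$ satisfying (4) with $\kappa(h)>\kappa_0$. For rational $a$ they can be chosen so that $\bar E,h,E,v,\kappa$ are all rational.*

**Proof.** Let $X_-$ and $X_+$ be the extreme values of $X$, and let $\mu$ be its mean. Averaging $(X_+-X)(X-X_-)\ge0$ and then maximizing over $\mu$ gives the Kantorovich-type bound
$$\frac{\operatorname{Var}X}{\mu^2}\le\frac{(X_+-\mu)(\mu-X_-)}{\mu^2}\le\frac{(X_+-X_-)^2}{4X_+X_-}=\sinh^2\!\Big(\frac12\log\frac{X_+}{X_-}\Big).$$
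Together with (10), this proves the first assertion. Equality holds throughout when $X$ takes two values and $\mu$ is their harmonic mean.

For the converse, take two dose levels $h_-<h_+<\rho h_-$ and a number $E\in(h_-,h_+)$. The EUD equals $E$ when the fraction of voxels at level $h_-$ is
$$\frac{E^a-h_+^a}{h_-^a-h_+^a}.\tag{11}$$
Allow real fractions for the moment. As $E$ varies, $\mu$ takes every value in $(X_-,X_+)$, so equality can be attained above. Taking $h_+/h_-$ close to $\rho$ and the violation just below $\delta$ gives $\kappa>\kappa_0$.

All the required inequalities are strict, so they survive small changes of $h_\pm,E,\bar E$. We may therefore make (11) rational and let $J$ be its denominator. If $a$ is rational with denominator $q$, choose $\bar E$ rational and choose $h_\pm,E$ among the $q$-th powers of positive rationals, which are dense in $(0,\infty)$. Then (11), $v$ and $\kappa$ are rational. ■

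The next theorem allows the structures to have different exponents.

**Theorem 6** *Let $\Omega$ be compact, and assume $A_jx>0$ and $\kappa_j(A_jx)<1$ for all $j$ and all $x\in\Omega$. Put*
$$\chi_j=\max_{h\in A_j\Omega}\frac{1+\|B_j(h)\|}{1-\kappa_j(h)},\qquad L^*=\sum_i\alpha_i+\sum_j\beta_j\chi_j\|A_j\|^2 .$$
*For every constant stepsize $s<2/L^*$, Algorithm 1 converges to a point $\bar x$ satisfying $\langle V(\bar x),x-\bar x\rangle\le0$ for all $x\in\Omega$.*

**Proof.** Fix $j$ and drop the index. At a violating vector, (6) gives
$$\|My\|=\|By'+t(B-I)\nu\|\le\|B\|^{1/2}\langle y',By'\rangle^{1/2}+|t|\,(1+\kappa\|B\|)^{1/2}.$$
By the Cauchy–Schwarz inequality and (7),
$$\|My\|^2\le\Big(\|B\|+\frac{1+\kappa\|B\|}{1-\kappa}\Big)\langle y,My\rangle\le\chi\langle y,My\rangle .$$
Along a segment in $A_j\Omega$, the map $R$ is Lipschitz. It vanishes on a possibly empty subsegment and is smooth elsewhere. Integration and Jensen's inequality give
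$$\|R(h)-R(h')\|^2\le\chi\langle R(h)-R(h'),h-h'\rangle .$$
Thus $R_j$ is $(1/\chi_j)$-inverse strongly monotone on $A_j\Omega$. By fact A1 of the Appendix, $-V$ is $(1/L^*)$-inverse strongly monotone on $\Omega$.

The map $P_\Omega(I+sV)$ has a fixed point by Brouwer's theorem. As in [9], Dolidze's theorem (A2) now gives the result. ■

Theorem 3(i) follows from Lemma 5 and Theorem 6.

### 2.3 An example with two beamlets

Before the general construction we give a small example in which the failure is global.

**Theorem 7** *Suppose $h>0$, $\kappa(h)>2$ and $\operatorname{viol}(h)<1$. There are a problem with $\Omega=R^2_+$, the given EUD constraint and one linear dose bound, and a point $x^*$, with the following properties.*

*(i) For any stepsizes, a sequence generated by Algorithm 1 converges only if $x^k=x^*$ for some $k$.*

*(ii) There is $s_*>0$ such that, if all $s_k\le s_*$, the sequence converges only if $x^0=x^*$.*

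By Lemma 5 with $\rho$ large, such vectors exist for every exponent other than 1 and 2, with arbitrarily small violation. For the two excluded exponents, the subgradient projection is the orthogonal projection.

As a concrete case, take a tumor with $a=-10$ and 1000 voxels. Let one voxel receive 70% of the common dose of the others, and let the violation be 2%. Then (5) gives $\kappa\approx3.1$.

**Proof.** *Construction.* Choose $t>0$ with $h-tv>0$. Let $A$ have columns $v$ and $\eta(h-tv)$, where $\eta>0$ is small, and put $x^*=(t,1/\eta)$. Then $A>0$ and $Ax^*=h$. The columns are independent, because $Bh=0\ne Bv$.

Let $d=A^Tv$. Impose $\langle d,x\rangle\le2E-\bar E$ if the structure is a tumor, and $\langle d,x\rangle\ge2E-\bar E$ otherwise. Use the weights $\alpha=\|d\|^2/\|v\|^2$ and $\beta=1$. Both constraints are violated at $x^*$, and
$$V(x^*)=0,\qquad V'(x^*)=-A^T(M+\nu\nu^T)A .$$
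By (8), this Jacobian has determinant $2\kappa E^2\eta^2$ and trace $(\kappa-2)\|v\|^2+O(\eta^2)$. Fix $\eta$ so that the trace is positive. Both eigenvalues then have positive real part.

*The only possible limit is $x^*$.* Of the two functions $E(Ax)$ and $\langle d,x\rangle$, let $g_-$ be the one constrained from below, by $l$, and let $g_+$ be the one constrained from above, by $u$. Then $u<l$ and $u+l=2E$. Both functions are positively homogeneous, $g_-$ is concave, and $g_+$ is convex. By (9), $g_-\le g_+$, with equality only on the ray through $x^*$. In particular, the problem is inconsistent.

Suppose $x^k\to\bar x$. Near $0$ only the lower bound is violated, so $V>0$ there. Hence $\bar x\ne0$, and $V$ is continuous at $\bar x$. Since $\sum s_k=\infty$, we must have $V(\bar x)\le0$ and $\langle V(\bar x),\bar x\rangle=0$.

Write $V(\bar x)=\lambda_-\nabla g_-(\bar x)-\lambda_+\nabla g_+(\bar x)$, where $\lambda_\pm\ge0$ are not both zero. Homogeneity gives $\lambda_-g_-(\bar x)=\lambda_+g_+(\bar x)$, so $\lambda_-\ge\lambda_+>0$. Concavity, convexity and homogeneity give
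$$0\ge\langle V(\bar x),x^*\rangle\ge(\lambda_--\lambda_+)E .$$
Thus $\lambda_-=\lambda_+$, and $\bar x=\tau x^*$ for some $\tau>0$. On this ray
$$V=\|v\|^{-2}\big((l-\tau E)_+-(\tau E-u)_+\big)d,$$
which forces $\tau=1$.

*The point $x^*$ repels.* By A3 there is an inner product with $\langle V(x),x-x^*\rangle_*>0$ for all $x\ne x^*$ near $x^*$. For such $x$ and every $s>0$,
$$\|x+sV(x)-x^*\|_*>\|x-x^*\|_*.$$
If $x^k\to x^*>0$, then $P_\Omega$ is eventually inactive, so some $x^k$ must equal $x^*$. This proves (i).

The field $V$ is smooth near $x^*$ and grows at most linearly. Hence $\|V(x)\|\le C\|x-x^*\|$ on $\Omega$ for some $C$. A step with $s_k<1/C$ therefore cannot reach $x^*$ from another point, which proves (ii). ■

## 3 Computation with One EUD Constraint

Fix an EUD constraint, a vector $h>0$ with $\kappa=\kappa(h)>1$, and a closed ball $\mathcal U$ about $h$ consisting of positive violating vectors. In Subsections 3.1 and 3.2, the constants in $O(\cdot)$ depend only on these data. The *rational case* is the case in which $\bar E,h,E,v,\kappa$ are rational. We write $|\cdot|$ for the maximum norm.

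The construction uses the positive vector
$$w=\frac1{2\kappa}\Big(\frac hE+\frac{v}{(\kappa-1)\|v\|^2}\Big).$$
With $\gamma=(\kappa-1)\|v\|^2>0$, the identities (8) give
$$\langle v,Mv\rangle=-\gamma,\qquad\langle v,Mw\rangle=0,\qquad\langle w,Mv\rangle=-1.\tag{12}$$
To first order, a beamlet with dose profile $v$ therefore drives a beamlet with profile $w$ and feels no reaction. Its effect on itself is repulsive, so a linear dose bound can cancel that effect exactly.

### 3.1 Networks with one feedback loop

A *ramp* is a function $\sigma(t)=ct$ or $\sigma(t)=c\big((t-b)_+-(-b)_+\big)$, with $c\ge0$. In the first case we set $b=0$.

A *loop field* is a map $G$ of $\xi=(\xi_0,\dots,\xi_m)$, where $m\ge2$, of the form
$$G_i(\xi)=\mathbf 1_{\{i=1\}}\,\xi_m-\sum_{j=0}^i\sigma_{ij}(\xi_j),$$
with ramps $\sigma_{ij}$. Let $S\ge m+1$ be at least $1+\sum(c+|b|)$, the sum running over all these ramps. Then $G(0)=0$ and $G$ is $S$-Lipschitz.

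**Proposition 8** *There is a constant $C\ge1$ with the following property. For every loop field and every $0<\eta\le1/(CS^2)$, there are hyperslabs, weights, a matrix $A\ge0$ for the fixed EUD constraint, and a point $x^*\in R^{m+1}$, such that $L\ge\|v\|^2$ and the following holds. Use the coordinates*
$$x_i=x_i^*+\eta^{m+i}\xi_i\qquad(0\le i\le m).$$
*Then the box $\mathcal B=\{x\mid|\xi|\le S\}$ lies in the positive orthant, $A\mathcal B\subseteq\mathcal U$, and on $\mathcal B$*
$$V_i(x)=\eta^{3m-1+i}\big(G_i(\xi)+O(S\eta|\xi|)\big).\tag{13}$$

**Proof.** Let $\mathbf e_0,\dots,\mathbf e_m$ be the unit vectors. Fix a rational $t_*\in(0,1]$ with $h>t_*(v+w)$. Put $x_0^*=\eta^{-3m-1}$ and $x_i^*=t_*$ for $i\ge1$.

For $0\ne d\ge0$ and $\omega>0$, the half-space $\langle d,x-x^*\rangle\le b$ with weight $\omega\|d\|^2$ contributes
$$-\omega\big(\langle d,x-x^*\rangle-b\big)_+d$$
to $V$. Its boundary hyperplane contributes the same expression without the positive part. On the orthant, both act as hyperslabs of the permitted form, provided that $\langle d,x^*\rangle+b\ge0$.

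We first arrange (13) for $V(x)-V(x^*)$, and then make $V(x^*)=0$.

*The EUD constraint.* Give it weight 1. Let the only nonzero columns of $A$ be
$$A\mathbf e_m=v,\qquad A\mathbf e_1=\eta^mw,\qquad A\mathbf e_0=\eta^{3m+1}(h-t_*v-t_*\eta^mw).$$
Then $A\ge0$, $Ax^*=h$ and $L\ge\|v\|^2$. On $\mathcal B$,
$$Ax-h=\eta^{2m}(\xi_mv+\eta\xi_1w)+O(\eta^{4m+1}|\xi|).$$
For large $C$, the box is thus positive and $A\mathcal B\subseteq\mathcal U$. Taylor's formula gives
$$R(Ax)-R(h)=\eta^{2m}(\xi_mMv+\eta\xi_1Mw)+O(S\eta^{4m}|\xi|).$$
By (12), the contributions to coordinates $m$, $1$ and $0$ of $V(x)-V(x^*)$ are, respectively,
$$\gamma\eta^{2m}\xi_m+O(S\eta^{4m}|\xi|),\qquad \eta^{3m}\big(\xi_m+O(S\eta|\xi|)\big),\qquad O(S\eta^{5m+1}|\xi|).$$
Add the hyperplane $x_m=x_m^*$ with weight $\gamma$. It cancels the term $\gamma\eta^{2m}\xi_m$. What remains is the feedback term of $G_1$, together with errors allowed by (13).

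*The ramps.* For each nonzero $\sigma_{ij}$, with parameters $c$ and $b$, add a hyperplane if the ramp is linear and a half-space otherwise. Use the offset $b$.

If $j=i$, take $d=\eta^{-m-i}\mathbf e_i$ and $\omega=c\eta^{4m-1+2i}$. This contributes exactly $-\eta^{3m-1+i}\sigma_{ii}(\xi_i)$ to coordinate $i$ of $V(x)-V(x^*)$.

If $j<i$, take
$$d=\eta^{-m-j}\mathbf e_j+\eta^{1-m-i}\mathbf e_i,\qquad\omega=c\eta^{4m-2+2i}.$$
The contributions to coordinates $i$ and $j$ are
$$-\eta^{3m-1+i}\sigma_{ij}(\xi_j+\eta\xi_i)\qquad\text{and}\qquad-\eta^{3m-1+j}\,\eta^{2(i-j)-1}\sigma_{ij}(\xi_j+\eta\xi_i).$$
In the normalization of (13), the first differs from $-\sigma_{ij}(\xi_j)$ by at most $c\eta|\xi|$, and the second has size at most $2c\eta|\xi|$. These errors sum to $O(S\eta|\xi|)$.

All these sets are permitted, since $\langle d,x^*\rangle\ge t_*/\eta\ge S\ge|b|$ for large $C$.

*The constant term.* Let $F$ be the value at $x^*$ of the field built so far. Then $|F|=O(1+S^2\eta)=O(1)$. Add $m+1$ hyperplanes with $\omega=\eta^{3m}$, with normals $\mathbf e_0$ and $\mathbf e_0+\mathbf e_i$ for $1\le i\le m$, and with respective offsets
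$$b_0=-\eta^{-3m}\Big(F_0-\sum_{i\ge1}F_i\Big),\qquad b_i=-\eta^{-3m}F_i.$$
They make $V(x^*)=0$. They are permitted, because the offsets are $O(S\eta^{-3m})$ and hence smaller than $x_0^*$ in absolute value. They change each coordinate of $V(x)-V(x^*)$ by $O(S\eta^{4m}|\xi|)$, which (13) allows. ■

### 3.2 Scalar differential equations

A *circuit* computes a function $\varphi:R^n\to R$ through a list of nodes. Each node is an input, an affine combination of earlier nodes, or the positive part of an earlier node. Maxima, minima and absolute values can be expressed in this way.

For a circuit with $\varphi(0)=0$, consider
$$\dot z=H(z),\qquad H(z)=(\varphi(z),-z_1,\dots,-z_{n-1}).\tag{14}$$
Up to the signs of the coordinates, this is a scalar equation of order $n$. An *$\varepsilon$-solution* for a field $H$ is a locally Lipschitz curve satisfying $|\dot z-H(z)|\le\varepsilon|z|$ almost everywhere. The error is relative, which will let us prove exact convergence.

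**Theorem 9** *Let a circuit with $\varphi(0)=0$ be given, together with $0<\varepsilon<1$, $r_0\ge1$, and $z^0$ with $|z^0|<r_0$. There are a problem whose only EUD constraint is the fixed one, with a box $\Omega$ satisfying $A\Omega\subseteq\mathcal U$, a point $x^0\in\Omega$, an affine map $\Pi$ with $\Pi x^0=z^0$, and a number $\theta>0$, with the following properties.*

*Run Algorithm 1 with any stepsizes in $(0,2/L)$. Let $z(t)$ be the piecewise linear curve that takes the value $\Pi x^k$ at time $\theta\sum_{i<k}s_i$.*

*(i) The curve is an $\varepsilon$-solution of (14) up to the first time at which $|z|=r_0$.*

*(ii) If $|z(t)|<r_0$ for all $t$ and $z(t)\to0$, then $x^k$ converges.*

*In the rational case, for rational input, the problem and $x^0$ are rational and can be computed in polynomial time.*

**Proof.** *Normal form.* We rewrite the circuit as
$$g_i=z_i\quad(1\le i\le n),\qquad g_i=-\sum_{1\le j<i}\sigma_{ij}(g_j)\quad(n<i\le m),\qquad g_m=\varphi,$$
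with ramps $\sigma_{ij}$ and $m>n$. To do this, subtract from each node its value at $z=0$, and keep both the result and its negative. An affine node becomes a combination of these with nonpositive coefficients. A positive-part node becomes a ramp of an earlier node, so we compute its negative first and then negate. The size grows by a constant factor.

Put $g_0=0$. Let $\Lambda\ge1$ bound $\sum_j\operatorname{Lip}\sigma_{ij}$ for every $i$. Then $g_i$ is $\Lambda^i$-Lipschitz and $g_i(0)=0$. Set
$$W=(2\Lambda)^m,\qquad\varepsilon_1=\frac{\varepsilon}{2W},\qquad K=\frac{20W}{\varepsilon_1}.$$
Define a loop field by $G_1=\xi_m$, by $G_i=-\xi_{i-1}$ for $2\le i\le n$, and by
$$G_i=-K\Big(\xi_i+\sum_{1\le j<i}\sigma_{ij}(\xi_j)\Big)\qquad(i=0\text{ or }i>n).$$

*The network tracks the circuit.* Let $\xi(t)$ be an $(\varepsilon_1/2)$-solution for $G$ with $\xi_i(0)=g_i(z^0)$. Put
$$z=(\xi_1,\dots,\xi_n),\qquad \Delta=\max_i\,(2\Lambda)^{-i}\,|\xi_i-g_i(z)|.$$
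Then $|\xi|\le W(|z|+\Delta)$ and $|\dot z|\le2|\xi|$. Also,
$$\Big|\sum_{j<i}\big(\sigma_{ij}(\xi_j)-\sigma_{ij}(g_j(z))\big)\Big|\le\tfrac12(2\Lambda)^i\Delta.$$
Differentiating a term that attains the maximum in $\Delta$ gives, almost everywhere on $\{\Delta>0\}$,
$$\dot\Delta\le-\tfrac K2\Delta+3|\xi|.$$
Where $\Delta>\varepsilon_1|z|$ we have $|\xi|\le2W\Delta/\varepsilon_1$, and hence
$$\frac{d}{dt}\big(\Delta-\varepsilon_1|z|\big)\le-\tfrac K2\Delta+5|\xi|\le0 .$$
Since $\Delta(0)=0$, it follows that $\Delta\le\varepsilon_1|z|$ at all times. Consequently,
$$|\xi|\le2W|z|,\qquad|\dot z-H(z)|\le W\Delta+\tfrac{\varepsilon_1}2|\xi|\le\varepsilon|z|.\tag{15}$$

*The algorithm tracks the network.* Apply Proposition 8 to $G$, taking $S\ge4Wr_0$. Let $\Omega=\mathcal B$, $\theta=\eta^{2m-1}$ and $\Pi x=(\xi_1,\dots,\xi_n)$. Let $x^0$ have the coordinates $\xi_i=g_i(z^0)$.

By (13), the step before projection is
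$$\xi^{k+1}=\xi^k+\theta s_k\big(G(\xi^k)+O(S\eta|\xi^k|)\big).$$
Since $s_k<2/\|v\|^2$, its length is $O(S\eta)|\xi^k|$. For small $\eta$ this is at most $|\xi^k|/2$, and along the interpolating segment
$$|\dot\xi-G(\xi)|=O(S^2\eta)|\xi|.$$
Choose $\eta$ to be a sufficiently small fixed rational multiple of $\varepsilon_1/S^2$. The segment is then an $(\varepsilon_1/2)$-solution.

As long as $|\Pi x^k|<r_0$, induction using (15) gives $|\xi^k|\le S/2$. The next point therefore lies in $\mathcal B$, and $P_\Omega$ is inactive. Assertions (i) and (ii) now follow from (15).

*Size.* The node values of a rational circuit at a rational point have polynomial bit length, since their denominators divide the product of all denominators in the input and their magnitudes are at most exponential. The numbers $W,K,S,\eta$ can also be taken with polynomial bit length. The explicit formulas of Proposition 8 use only powers of $\eta$ with exponents $O(m)$. ■

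### 3.3 Deciding convergence

We now choose an equation of order three. It describes an oscillator whose center is reset near each turning point, so that successive turning points encode successive states of a computation.

**Lemma 10** *Let a Boolean circuit compute a map $g$ of $\{0,\dots,2^\ell-1\}$ into itself, with $\ell\ge1$ and $g(0)=0$. One can construct in polynomial time a rational circuit $\varphi:R^3\to R$ with $\varphi(0)=0$, and rational $\varepsilon\in(0,1)$, $r_0\ge1$ and $z^0$, with the following properties. No $\varepsilon$-solution of (14) starting at $z^0$ reaches $|z|=r_0$. Every such solution on $[0,\infty)$ tends to $0$ if the orbit of $1$ under $g$ contains $0$, and has no limit otherwise.*

**Proof.** In this proof, the constants in $O(\cdot)$ are absolute, and $Y$ is a sufficiently large fixed integer. Put
$$\hat Y=2^\ell Y,\qquad r_0=Z=10\hat Y,\qquad\varepsilon=\frac1{2YZ}.$$
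For integers $|k|<2^\ell$ let $k'=-\operatorname{sgn}(k)\,g(|k|)$.

*The equation.* There is a circuit $\Gamma$ of polynomial size with $\Gamma(y)=Yk'$ whenever $|y-Yk|\le1$. Indeed, if $\tau$ is within $1/4$ of an integer in $[0,2^{j+1})$, the bit of weight $2^j$ of that integer is
$$\min\{1,(2(\tau-2^j)+3/2)_+\}.$$
Subtracting $2^j$ times this bit and repeating extracts all the bits of $k+2^\ell$ from $y/Y+2^\ell$. The Boolean operations are then given by $1-b$ and $(b+b'-1)_+$.

Write $\operatorname{clip}(\tau;b)=\max\{-b,\min\{\tau,b\}\}$, and define
$$T(y,p)=\tfrac12\big(y+\Gamma(y)\big)-\operatorname{clip}\big(\tfrac y2+200p;\ 500(2-|y|)_+\big),$$
$$\psi(y,p,q)=Z^4\operatorname{clip}\big(T(y,p)-q;\ Z(2-|p|)_+\big).$$
Put $y=z_3$, $p=-z_2$, $q=z_1+z_3$ and $\varphi=\psi-p$. Then $\varphi(0)=0$, and (14) becomes
$$\dot y=p,\qquad\dot p=q-y,\qquad\dot q=\psi .\tag{16}$$
An $\varepsilon$-solution satisfies each equation up to an error of $2\varepsilon|z|$, which is at most $1/Y$ while $|z|\le Z$.

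The function $\psi$ has three properties that we use:

- it vanishes for $|p|\ge2$;
- it is always zero or of the sign of $T-q$;
- it equals $Z^4(T-q)$ when $|p|\le1$ and $|T-q|\le Z$.

Say that the solution *arrives at $k$* at a given time if
$$|y-Yk|\le\tfrac1{10},\quad|p|=2,\quad p(y-q)>0,\quad|y-q|\ge\tfrac Y4,\quad|q|\le\hat Y,\quad pk\ge0 .$$
We start at $(y,p,q)=(Y,2,0)$, which is an arrival at $1$.

*An arrival at $k\ne0$ is followed by an arrival at $k'$.* We treat $k>0$. The other case follows by reversing all signs in the argument.

Initially $p=2$ and $q\le y-Y/4$. While $|y-Yk|\le1$, we have $T=(y+Yk')/2$ with $k'\le0$. Apart from the error, $q$ moves only toward $T$. Hence, for up to one unit of time and as long as $|y-Yk|\le1$,
$$q\le Yk-Y/5,\qquad|q|\le\hat Y+1,\qquad-Z\le\dot p\le-Y/6 .$$
It follows that $p$ decreases to $-2$ within time $24/Y$, while $y$ changes by $O(1/Y)$. Let $(y_1,-2,q_1)$ be the state reached.

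During this passage, $T$ stays in an interval $\mathcal I$ of length $O(1/Y)$. The distance from $q$ to $\mathcal I$ is less than $Z$ and grows at rate at most $1/Y$. For a time of at least $2/Z$ we have $|p|\le1$, and then
$$\frac d{dt}\operatorname{dist}(q,\mathcal I)\le-Z^4\operatorname{dist}(q,\mathcal I)+1/Y.$$
Therefore
$$q_1=\tfrac12(y_1+Yk')+O(1/Y),\qquad r:=y_1-q_1\ge Y/3 .$$

Next, $p$ drops below $-2$, and $\psi=0$ until $p$ returns to $-2$. Until then, for elapsed time $\tau\le4$, the solution is within $O(1/Y)$ of
$$y=q_1+r\cos\tau-2\sin\tau,\qquad p=-r\sin\tau-2\cos\tau,\qquad q=q_1 .$$
So there is a first return to $p=-2$ before $\tau=\pi$. Comparing distances from $(q_1,0)$ in the $(y,p)$-plane gives $|y-q_1|=r+O(1/Y)$ at that moment.

The alternative $y-q_1>0$ is impossible, because $p$ would then be decreasing just before the return. Hence
$$y=2q_1-y_1+O(1/Y)=Yk'+O(1/Y).$$
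Also $y-q\le-Y/4$ and $|q|\le\hat Y$. For large $Y$ this is an arrival at $k'$. The new position error does not depend on the old one, so errors do not accumulate.

The whole passage takes time at least $2/Z$, and $|z|\le3\hat Y<Z$ throughout. If the orbit of $1$ avoids $0$, then $y$ alternates forever between values above $Y-1$ and values below $-Y+1$. The solution then has no limit.

*After an arrival at $0$, the solution tends to $0$.* We treat $p=-2$, the other case being symmetric. Initially $q\ge y+Y/4$. For $|y|\le1$ and $|p|\le2$ we have $T=-200p$.

While $-2\le p\le-1/4$ and $|y|\le1$, we thus have $50\le T\le400$. For up to one unit of time this gives $49\le q\le\hat Y+1$ and $\dot p\ge47$. Hence $p$ reaches $-1/4$ within time $0.04$, and at that moment $|y|\le0.2$.

Put $f=q+200p$ and
$$\mathcal W=y^2+p^2+\frac{yp}{200}+\frac{f^2}{Z^2}.$$
At the moment just described, $|f|\le Z/5$, so $\mathcal W<1/4$. On the set $\{\mathcal W\le1/4\}$ we have $|y|,|p|<1$, $|f|\le Z/2$ and $|z|<Z$. There, (16) is the linear system
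$$\dot y=p,\qquad\dot p=f-200p-y,\qquad\dot f=-Z^4f+200\dot p,$$
with errors $O(1/Y)(|y|+|p|+|f|)$. Using $|yp|\le y^2/400+100p^2$, we obtain
$$\dot{\mathcal W}\le-\frac{y^2+p^2}{400}+3|f|\sqrt{y^2+p^2}-2Z^2f^2+O(1/Y)(y^2+p^2+f^2).$$
For large $Y$, the right-hand side is at most $-(y^2+p^2+f^2)/1000$. The solution therefore stays in $\{\mathcal W<1/4\}$ and tends to $0$. ■

**Proof of Theorem 3(ii) and (iii).** By Lemma 5, choose an EUD constraint and a vector $h$ satisfying (4) with $\kappa(h)>1$. If $a$ is rational, choose them in the rational case. Take $\mathcal U$ so small that (4) holds on it.

Given $g$, apply Theorem 9 to the data of Lemma 10. The resulting problem is $(a,\delta,\rho)$-confined. Take any stepsizes in $(0,2/L)$. Since $\sum s_k=\infty$, the interpolated curve is defined on $[0,\infty)$. By Lemma 10 it never reaches $|z|=r_0$, so it is an $\varepsilon$-solution throughout. Consequently,
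$$\{x^k\}\text{ converges}\iff\text{the orbit of }1\text{ under }g\text{ contains }0 .$$

Taking $g$ to be the identity proves (ii).

For rational $a$, the construction takes polynomial time. The stepsize $s=1/(\sum_i\alpha_i+\sum_{i,j}A_{ij}^2)$ is rational and less than $2/L$. Part (iii) now follows from A4. ■

**Remark 11** The projection onto the box is never active in these runs. The same reduction therefore works with $\Omega=R^N_+$. On the same problems with the box $\Omega$, the original iteration (1) converges from every starting point, and the two iterations differ in a single projection.

## 4 Conclusions

The convergence theorem of [9] extends to subgradient projections on all $(a,\delta,\rho)$-confined problems, with a problem-dependent stepsize bound, exactly when $\Theta\le1$. Above this threshold, neither small constant steps nor diminishing nonsummable steps restore convergence in general. For rational exponents above the threshold, no polynomial-time test of the problem data and starting point can characterize convergence, unless P = PSPACE.

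We have not determined the largest admissible stepsize below the threshold. The hard instances use weights whose ratios are exponential in their bit length, and our argument does not show hardness for well-scaled problems.

## Appendix

The proofs use the following standard facts.

**A1.** An operator $G$ is *$\lambda$-inverse strongly monotone* ($\lambda$-ism) on a set if $\langle Gx-Gy,x-y\rangle\ge\lambda\|Gx-Gy\|^2$ on that set. For a nonempty closed convex set $C$, the operator $I-P_C$ is 1-ism. If $G_j$ is $(1/\chi_j)$-ism on $A_j\Omega$ and $\beta_j>0$, then $\sum_j\beta_jA_j^TG_jA_j$ is $(1/\sum_j\beta_j\chi_j\|A_j\|^2)$-ism on $\Omega$. See [4, Chapter 4].

**A2 (Dolidze's theorem).** Let $G$ be $\lambda$-ism on a closed convex set $\Omega\subseteq R^N$, and let $0<s<2\lambda$. If $P_\Omega(I-sG)$ has a fixed point, its iterates from any point of $\Omega$ converge to a fixed point. The fixed points are exactly the $\bar x\in\Omega$ with $\langle G\bar x,x-\bar x\rangle\ge0$ for all $x\in\Omega$. See [7, Theorem 2.3] and [9, Theorem 13].

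**A3 (Lyapunov's theorem).** If all eigenvalues of a real matrix $D$ have positive real part, then $X=\int_0^\infty e^{-tD^T}e^{-tD}\,dt$ is positive definite and $XD+D^TX=I$. In the inner product $\langle x,y\rangle_*=\langle x,Xy\rangle$ we therefore have $\langle Dx,x\rangle_*=\|x\|^2/2$.

**A4.** Given a Boolean circuit for a map $g$ of $\{0,\dots,2^\ell-1\}$ into itself with $g(0)=0$, it is PSPACE-hard to decide whether the orbit of $1$ contains $0$. To see this, encode the configurations of a deterministic polynomial-space machine by integers at least 2. Let $g$ send $1$ to the initial configuration, accepting configurations to $0$, and nonhalting configurations to their successors, and let it fix all other integers. See [2, Chapter 4].
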